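# Decision Boundaries That Adaptive kNN Can Learn at a Fast Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine on which decision boundaries the adaptive kNN classifier of Zhao and Lai can converge fast. Its excess risk is known to be $\mathcal O(N^{-1}\ln^2N)$ in every dimension for certain symmetric distributions with a linear boundary. We consider a closed hypersurface on which the regression function crosses zero with nonzero gradient. The rate $N^{-1}$, up to a power of $\ln N$, is attained by some distribution with this boundary if and only if the hypersurface belongs to a Gevrey class. Moreover, for every closed $C^1$ boundary in $\mathbb R^d$, the best attainable exponent below this level is $2s/(2s+d)$, in which $s$ is a Besov smoothness index of the boundary. The distribution is only assumed to be once differentiable, so all higher smoothness is forced by the convergence rate itself. For the standard kNN classifier, the corresponding statement is false.

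## 1 Introduction

The k Nearest Neighbor (kNN) classifier predicts the label of a test point by a vote among the $k$ closest of $N$ training samples. It is consistent if $k\to\infty$ and $k/N\to0$ (Stone 1977), and its convergence rate has been studied under many smoothness, margin and tail assumptions (Chaudhuri and Dasgupta 2014; Gadat, Klein, and Marteau 2016). For twice differentiable distributions whose regression function has nonzero gradient on the decision boundary, the usual rate is $N^{-4/(d+4)}$ (Hall, Park, and Samworth 2008; Samworth 2012; Cannings, Berrett, and Samworth 2020). Faster rates have been obtained with local polynomials or negative weights (Audibert and Tsybakov 2007; Samworth 2012), or under stronger margin assumptions (Yang, Shafaei, and Lan 2026).

Another route was taken in (Zhao and Lai 2021). Their classifier, which simplifies that of (Balsubramani et al. 2019), enlarges $k$ until the vote becomes significant. It uses equal weights, and yet its excess risk is $\mathcal O(N^{-1}\ln^2N)$ in every dimension if the boundary is a hyperplane, the two classes are mirror images near it, and some regularity conditions hold. The fast rate is attributed there to the linearity of the boundary. This raises the question of which other boundaries allow such a rate, and how fast the classifier can be on those that do not.

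In this paper, we answer both parts of this question. Flatness is not needed: every analytic boundary allows the rate $N^{-1}\ln^2N$. Infinite differentiability is not enough: the rate $N^{-1}\ln^qN$ is attainable for some $q$ exactly when the boundary is of Gevrey class. For boundaries of finite smoothness, we find the best attainable exponent. The idea is that the classifier inspects every radius and stops at the first significant vote. It can therefore be accurate only if the two classes have almost equal mass in *all* small balls centered at most boundary points. Averaging over the radius then shows that the boundary is extremely close to the zero set of an analytic function.

Compared with previous analyses, our results differ in two ways. Firstly, previous rates are derived from smoothness, while we also derive smoothness from the rate. We are not aware of an earlier inverse theorem of this kind for a classifier. Moreover, our lower bounds hold for each individual distribution with a given boundary, while a minimax bound only concerns the worst member of a class.

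Several ideas come from earlier work. The upper bound in Theorem 1 is a variant of those in (Balsubramani et al. 2019; Zhao and Lai 2021). The leading bias of kNN on the boundary is known to be a Laplacian (Samworth 2012), and vanishing spherical means are linked to harmonic functions in (Agranovsky and Quinto 1996). Matching direct and inverse theorems are classical in approximation theory (DeVore 1998), and appear in statistics as the maximal spaces of thresholding estimators (Cohen et al. 2001). Our construction imitates the almost holomorphic extensions of (Dyn'kin 1993), with harmonic functions in place of holomorphic ones.

Section 2 describes the classifier and the problem. Section 3 gives a two-sided bound on the excess risk. We study polynomial rates in Section 4 and the fast rate in Section 5. Examples and concluding remarks follow in Sections 6 and 7. The proofs are in the appendices.

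## 2 The Classifier and the Problem

Let $(X,Y)$ take values in $\mathbb R^d\times\{-1,1\}$, with $d\ge2$. Denote the pdf of $X$ by $f$, and define
$$\eta(x)=\mathbb E[Y|X=x],\qquad h=\eta f.$$
Given $N$ i.i.d. training samples, let $T_k$ be the sum of the labels of the $k$ nearest neighbors of $x$. The adaptive kNN classifier returns $g(x)=\operatorname{sign}(T_k)$ for the smallest $k\le k_{max}$ such that
$$|T_k|>\sqrt k\,\ln N,$$
and returns a random sign if there is no such $k$. We take $k_{max}=N$. The excess risk is
$$R-R^*=\int|h(x)|\,\mathrm P\big(g(x)\ne\operatorname{sign}\eta(x)\big)\,dx .$$

Let $\Omega$ be a bounded open set with $C^1$ boundary $S$. Near each point of $S$, in suitable orthonormal coordinates $x=(x_1,x')$, the set $\Omega$ is given by $x_1>\varphi(x')$ with $\varphi\in C^1$. We call this a chart. A distribution is *regular with boundary $S$* if

(a) $\eta>0$ on $\Omega$ and $\eta<0$ outside $\overline\Omega$;

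(b) in a neighborhood of $S$, $f$ and $\eta$ are $C^1$, and $f>0$;

(c) $\nabla\eta\ne0$ on $S$.

No tail assumption is made. We say that a rate $a_N$ is *attainable on $S$* if $R-R^*=\mathcal O(a_N)$ for some regular distribution with boundary $S$. Our goal is to find the attainable rates from the geometry of $S$. Throughout, $c$ and $C$ are positive constants that may depend on the distribution, but not on $N$.

## 3 General Bound

In this section, we reduce the excess risk to a deterministic quantity. Define
$$\mu(x,r)=\int_{B(x,r)}f,\qquad \nu(x,r)=\int_{B(x,r)}h,\qquad \epsilon_N=\frac{\ln N}{\sqrt N}.$$
Fix a sufficiently small radius $r_*$. For $z\in S$ and $\epsilon>0$, let
$$\rho(z,\epsilon)=\min\Big\{r_*,\ \inf\{r>0:|\nu(z,r)|\ge\epsilon r^{d/2}\}\Big\},\qquad I(\epsilon)=\int_S\rho(z,\epsilon)^{-d}\,dS(z).$$

**Theorem 1** *For every regular distribution and all large $N$,*
$$\frac{c\,I(C\epsilon_N)-C}{N}\ \le\ R-R^*\ \le\ C\,\frac{\ln^2N}{N}\,I(c\epsilon_N).\tag{1}$$

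Intuitively, $\rho(z,\epsilon_N)$ is the radius at which the bias alone makes the vote at $z$ significant. Near $z$, the classifier uses about $N\rho^d$ samples at most, so it cannot locate the boundary more accurately than $(N\rho^d)^{-1/2}$.

For example, if $h\in C^2$, then $\nu(z,r)=c\,r^{d+2}(\Delta h(z)+o(1))$. If $\Delta h$ is not identically zero on $S$, then (1) gives the usual rate $N^{-4/(d+4)}$ up to logarithms. Faster rates therefore require special distributions. The next two sections show when these exist.

## 4 Convergence Rate for Boundaries of Finite Smoothness

Let $\Pi_j$ be the Fourier multiplier with symbol $m(2^{-j}\xi)$, in which $m$ is a fixed real, even, smooth and compactly supported function that equals one near the origin. The Besov space $B^s_{p,p}(\mathbb R^{d-1})$ is defined by
$$\|\Pi_0\varphi\|_p^p+\sum_{j\ge0}2^{jsp}\|\Pi_{j+1}\varphi-\Pi_j\varphi\|_p^p<\infty .$$
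We always link $p$ to $s>0$ by
$$p=\frac{2d}{2s+d},\qquad\text{so that}\qquad \frac{2s}{2s+d}=1-\frac p2,\qquad sp=d-\frac{dp}2.\tag{2}$$
We say that $S$ is *of class $\mathcal B^s$* if it is covered by charts in which $\varphi$ is locally in $B^s_{p,p}$. Since $p$ decreases with $s$, this class tolerates singularities that are confined to small sets.

### Smoothness Implied by the Convergence Rate

**Theorem 2** *Suppose that $R-R^*=\mathcal O(N^{-\theta})$, $0<\theta<1$, for one regular distribution with boundary $S$. If $2s/(2s+d)<\theta$, then in every chart $\varphi$ is locally in $B^s_{p,p}$. In particular, $S$ is of class $\mathcal B^s$.*

### Convergence Rate Allowed by the Smoothness

**Theorem 3** *Suppose that $S$ is of class $\mathcal B^s$. Take any regular distribution with boundary $S$. By changing $\eta$ in an arbitrarily thin neighborhood of $S$, one obtains a regular distribution with the same $f$ and the same boundary such that*
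$$R-R^*=\mathcal O\Big(\big(N^{-1}\ln^2N\big)^{\frac{2s}{2s+d}}\Big).\tag{3}$$

The two theorems match, which gives the following result.

**Corollary 1** *Let $s^*=\sup\{s:S\text{ is of class }\mathcal B^s\}$. Then*
$$\sup\{\theta\in(0,1):N^{-\theta}\text{ is attainable on }S\}=\frac{2s^*}{2s^*+d},\tag{4}$$
*in which the right hand side is one if $s^*=\infty$. This happens if and only if $S$ is $C^\infty$.*

The last statement holds because $B^s_{p,p}(\mathbb R^{d-1})$ embeds in the Hölder–Zygmund space of order $s-(d-1)/p=s/d-(d-1)/2$, which tends to infinity with $s$.

The exponent in (3) is the minimax exponent for regression functions with $s$ derivatives and margin parameter one (Audibert and Tsybakov 2007). Here it appears as a best case, and it is attained by an unweighted vote even if $s>2$.

## 5 Fast Convergence Rate for Gevrey Boundaries

We now consider rates whose exponent does not depend on the dimensionality. The boundary $S$ is *Gevrey of order $\sigma\ge1$* if it is covered by charts in which
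$$|\partial^\alpha\varphi|\le C^{|\alpha|+1}(\alpha!)^\sigma\qquad\text{for all multi-indices }\alpha .$$
Order one means real analytic. The Gevrey classes increase with $\sigma$, and their union is strictly smaller than $C^\infty$.

**Theorem 4** *The rate $N^{-1}\ln^qN$ is attainable on $S$ for some $q$ if and only if $S$ is Gevrey of some order. More precisely:*

*(1) If $R-R^*=\mathcal O(N^{-1}\ln^qN)$, $q\ge0$, for one regular distribution with boundary $S$, then $S$ is Gevrey of order $1+q+d/2$.*

*(2) If $S$ is Gevrey of order $\sigma$, then every regular distribution with boundary $S$ can be changed as in Theorem 3 so that*
$$R-R^*=\mathcal O\big(N^{-1}(\ln N)^{2+d(\sigma-1)}\big).\tag{5}$$

For $\sigma=1$, (5) is the rate that was obtained in (Zhao and Lai 2021) for a hyperplane.

**Remark 1** *The proofs of Theorem 2 and Theorem 4(1) are local. They apply to any piece of a decision boundary near which (b) and (c) hold, even if the whole boundary is unbounded.*

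One might expect that no neighbor vote can learn a rough boundary quickly. The next result shows that the obstruction comes from the stopping rule.

**Proposition 1** *There is a regular distribution whose boundary $S$ is not $C^\infty$, and a constant $\mu_0\in(0,1)$, such that the standard kNN classifier with $k=\lceil\mu_0N\rceil$ has excess risk $\mathcal O(N^{-1})$.*

By Corollary 1, the exponent of the adaptive classifier is bounded away from one over all regular distributions with this boundary.

## 6 Examples

In this section, we evaluate (4) for some boundaries. Let $\alpha>1$ be a noninteger.

The function $\|y\|^\alpha$ of $m$ variables is locally in $B^s_{p,p}$ exactly when $s<\alpha+m/p$ (Runst and Sickel 1996, Section 2.3.1). Suppose that the worst singularity of $S$ has this form in $m$ of the $d-1$ chart variables. Then (2) and (4) give the exponent
$$\frac{2\alpha+m}{2\alpha+d}.$$
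The function $\sum_j2^{-j\alpha}\cos(2^jx_2)$, which is rough everywhere, has $s^*=\alpha$ and corresponds to $m=0$. Table 1 lists some values computed from this formula.

**Table 1:** The best attainable exponent for $\alpha=5/2$

| Singular set | $d=2$ | $d=3$ | $d=10$ |
|---|---|---|---|
| An open piece of $S$ ($m=0$) | 5/7 | 5/8 | 1/3 |
| A ridge ($m=1$) | 6/7 | 3/4 | 2/5 |
| One point ($m=d-1$) | 6/7 | 7/8 | 14/15 |

Thus a single point of finite smoothness already costs a power of $N$.

Theorem 4 also separates boundaries that are all $C^\infty$. Any ellipsoid allows $N^{-1}\ln^2N$. A boundary whose charts are built from $\exp(-1/|x_2|)$ and analytic functions is Gevrey of order two, and allows $N^{-1}\ln^{d+2}N$. On the contrary, $\exp(-\ln^2|x_2|)$ is smooth at zero but belongs to no Gevrey class. If it appears as a chart, then no regular distribution has the rate $N^{-1}\ln^qN$, for any $q$.

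## 7 Conclusion

We have characterized the decision boundaries on which the adaptive kNN classifier can converge at a nearly parametric rate: they are the Gevrey hypersurfaces. On boundaries of finite smoothness, the best attainable exponent is determined by a Besov index. We have not determined the best power of the logarithm. If $\sigma$ is the infimum of the Gevrey orders of $S$, Theorem 4 places the infimum of the attainable $q\ge0$ between $\sigma-1-d/2$ and $2+d(\sigma-1)$.

## A Proof of Theorem 1

Write $L=\ln N$. For a fixed $x$, let $n(r)$ be the number of samples in $B(x,r)$, and let $T(r)$ be the sum of their labels. Call $r$ *significant* if $|T(r)|>L\sqrt{n(r)}$.

**Lemma 1** *For all large $N$ and each $x$, with probability at least $1-N^{-2}$, the following hold for all $r$.*

*(i) If $r$ is significant, then $\nu(x,r)$ has the sign of $T(r)$, and $|\nu(x,r)|\ge\frac12\epsilon_N\sqrt{\mu(x,r)}$.*

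*(ii) If $|\nu(x,r)|\ge2\epsilon_N\sqrt{\mu(x,r)}>0$, then $r$ is significant.*

*Proof.* Apply Bernstein's inequality to the counts of each label at radii with $\mu=i/N$, $i=0,\dots,N$, and use monotonicity between these radii. With the stated probability, for all $r$,
$$|T-N\nu|+|n-N\mu|\le C\big(\sqrt{N\mu L}+L\big).$$
In (i) we have $n>L^2$, since $|T|\le n$. In (ii) we have $N\mu\ge4L^2$, since $|\nu|\le\mu$. In both cases $n=(1+o(1))N\mu$ and $|T-N\nu|=o(L\sqrt{N\mu})$, uniformly. Both claims follow. ∎

Cover $S$ by finitely many small charts, and let $e$ be the first coordinate vector of a chart. If $r_*$ is small, then for each $z\in S$ in this chart, the ball $B(z,3r_*)$ has probability at most $1/2$. On this ball, $f\ge c$, $|\eta|\le1/2$, $\partial_eh\ge c$, and the gradients of $f$ and $h$ are bounded. For $x=z+te$, $0<|t|<r_*$ and $r\le r_*$, we get
$$|h(x)|\asymp|t|,\qquad\mu(x,r)\asymp r^d,\qquad\frac{\nu(x,r)-\nu(z,r)}{t}\asymp r^d,\qquad|\nu(z,r)|\le Cr^{d+1}.\tag{6}$$
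The points $z+te$ cover a neighborhood of $S$, and $dx\asymp dt\,dS(z)$.

**Upper bound.** Let $\rho=\rho(z,a\epsilon_N)$ with $a$ small. Take $x=z+te$ with $t>0$; the other side is symmetric. For $r\le\rho$, (6) gives
$$\nu(x,r)\ge ctr^d-a\epsilon_Nr^{d/2}.$$
By Lemma 1(i), no radius $r\le\rho$ gives a significant negative vote. If $t\ge C\epsilon_N\rho^{-d/2}$, then $\rho$ is significant by Lemma 1(ii). For such $t$, the error probability is at most $N^{-2}$. The remaining values of $t$ contribute at most $C\epsilon_N^2\rho^{-d}$ to $\int|h|\,dt$.

Now let $x$ be at distance $D\ge c$ from $S$. The function $\eta$ has constant sign on $B(x,D)$. This ball contains a ball of a fixed small radius that touches $S$, so $|\nu(x,D)|\ge c$. By Lemma 1, the error probability is again at most $N^{-2}$. Integration gives the upper bound in (1).

**Lower bound.** Let $\rho=\rho(z,A\epsilon_N)$ with $A$ large, and suppose that $\rho<r_*$. Then $|\nu(z,\rho)|=A\epsilon_N\rho^{d/2}$. Put $t_*=a(N\rho^d)^{-1/2}$ with $a$ small. The last bound in (6) shows that $t_*\le C\rho/L<r_*$.

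Take $x_\pm=z\pm te$ with $0<t<t_*$. By (6) and Lemma 1(ii), the radius $\rho$ is significant at each of these points with probability at least $1-N^{-2}$. On this event, the prediction equals that of the same rule applied only to the samples in $B(x_\pm,\rho)$.

Define $Z_i^\pm=(X_i-x_\pm,Y_i)$ if $X_i\in B(x_\pm,\rho)$, and $Z_i^\pm=*$ otherwise. The two restricted rules are the same function of $(Z^+_i)_{i\le N}$ and of $(Z^-_i)_{i\le N}$, respectively. The densities $(f\pm h)/2$ are Lipschitz and bounded below on these balls. The atom $*$ has mass at least $1/2$ under both laws, and its two masses differ by at most $Ct\rho^d$. Hence the squared Hellinger distance between $Z_1^+$ and $Z_1^-$ is at most $Ct^2\rho^d\le Ca^2/N$.

For small $a$, the total variation distance between the two samples is therefore at most $1/4$. The Bayes labels of $x_+$ and $x_-$ are opposite, so the two error probabilities sum to at least $3/4-2N^{-2}\ge1/2$. Integrating over $t$ gives a loss of at least $ct_*^2$, which is of order $1/(N\rho^d)$. We then integrate over $z$. The points with $\rho=r_*$ contribute at most $C$ to $I(A\epsilon_N)$, which proves (1). ∎

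## B Proofs of Theorem 2 and Theorem 4(1)

For $z\in S$ and $r\le r_*$, define
$$\beta(z,r)=\sup_{t\le r}t^{-d/2}|\nu(z,t)|\le Cr^{1+d/2}.$$
If $\beta(z,r)>\epsilon$, then $\rho(z,\epsilon)\le r$. By Markov's inequality,
$$\operatorname{area}\{z\in S:\beta(z,r)>\epsilon\}\le r^dI(\epsilon).\tag{7}$$

Multiply $h$ by a cutoff that equals one within distance $3r_*$ of $S$, so that it becomes a compactly supported $C^1$ function. This does not change $\beta$. For a radial kernel $K(\|y\|)$ that decreases to zero, the convolution $G=K*h$ satisfies
$$G(z)=\int_0^\infty\nu(z,t)\,(-K'(t))\,dt.\tag{8}$$

Work in a small part of any chart, where $\partial_1h\ge c$. If $K$ is a sufficiently concentrated probability density, then $G$ is close to $h$ in $C^1$. Its zero set is then a graph $x_1=\varphi_G(x')$, and
$$|\varphi(x')-\varphi_G(x')|\le C\,|G(\varphi(x'),x')|.\tag{9}$$

### Proof of Theorem 2

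By (2), we can choose $p_0$ with $2(1-\theta)<p_0<p$. Theorem 1 gives $I(C\epsilon_N)\le CN^{1-\theta}$. Since $I$ is monotone and $\epsilon_{N+1}/\epsilon_N\to1$, it follows that $I(\epsilon)\le C\epsilon^{-p_0}$ for $\epsilon\le1$. Integrating (7) against $p\epsilon^{p-1}d\epsilon$ over $\epsilon\le Cr$, we obtain
$$\int_S\beta(z,r)^p\,dS\le Cr^{d+\gamma},\qquad\gamma=p-p_0>0.\tag{10}$$

Let $r_j=2^{-j}$. Convolve $h$ with a smooth, radially decreasing probability density, rescaled to have support in $B(0,r_j)$. Call the result $G_j$, and its zero graph $\varphi_j$. By (8) and (9), $|\varphi-\varphi_j|\le Cr_j^{-d/2}\beta(\cdot,r_j)$. Thus, by (2) and (10), $u_j=\varphi_{j+1}-\varphi_j$ satisfies
$$|u_j|\le Cr_j,\qquad\|u_j\|_p^p\le Cr_j^{sp+\gamma}.\tag{11}$$
Moreover, $|\partial^\alpha G_j|\le C_\alpha r_j^{1-|\alpha|}$ for $|\alpha|\ge1$. By implicit differentiation, the same bounds hold for $\varphi_j$ and $u_j$.

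Fix an integer $M>s$. For a dyadic cube $Q$ of side $r_j$, let
$$a_Q^p=\frac1{|3Q|}\int_{3Q}|u_j|^p,\qquad\lambda_Q=\max_{|\alpha|\le M}r_j^{|\alpha|}\sup_{3Q}|\partial^\alpha u_j|.$$
Rescale $u_j/r_j$ on $3Q$ to a function $v$ on a fixed cube. Each derivative of $v$ is bounded uniformly in $j$ and $Q$. Compare $v$ with its Taylor polynomial of degree $m-1\ge M$ on subcubes of side $t\le1$. Since all quasi-norms on polynomials of this degree are equivalent,
$$\|v\|_{C^M}\le C_mt^{-M}\big(t^{-(d-1)/p}\|v\|_p+t^m\big).$$
Choose $t=\min\{1,\|v\|_p^{1/m}\}$ and $m$ large. For any fixed $\kappa\in(0,1)$, this gives $\lambda_Q\le Ca_Q^{1-\kappa}$. By Jensen's inequality and (11), for small $\kappa$,
$$\sum_{Q\text{ of side }r_j}|Q|\lambda_Q^p\le Cr_j^{(sp+\gamma)(1-\kappa)}\le Cr_j^{sp+\gamma/2}.\tag{12}$$

We use the following form of the atomic decomposition theorem (Triebel 2006, Theorem 1.19). Let $M>s>(d-1)(1/p-1)_+$. For each dyadic cube $Q$ of side $r_Q\le1$, let $A_Q$ be supported in $3Q$ with $|\partial^\alpha A_Q|\le\lambda_Qr_Q^{-|\alpha|}$ for $|\alpha|\le M$. If $\sum_Qr_Q^{-sp}|Q|\lambda_Q^p<\infty$, then $\sum_QA_Q\in B^s_{p,p}$.

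The condition on $s$ holds because $1/p=s/d+1/2$. For a smooth cutoff $\chi$ and a large $J$, write $\chi\varphi=\chi\varphi_J+\sum_{j\ge J}\chi u_j$. The first term is smooth. Split each $\chi u_j$ by a smooth partition of unity at scale $r_j$. Then (12) shows that $\chi\varphi\in B^s_{p,p}$. ∎

### Proof of Theorem 4(1)

We need a standard propagation of smallness.

**Lemma 2** *There are $K_0,C,\gamma>0$, depending only on $d$, with the following property. Let $u$ be holomorphic with $|u|\le1$ on the polydisc of radius $K_0$ in $\mathbb C^{d-1}$. If $|u|\le\delta\le1$ on half of the volume of $[-1,1]^{d-1}$, then $|u|\le C\delta^\gamma$ on the unit polydisc.*

*Proof.* By the Remez inequality (Brudnyi and Ganzburg 1973), a polynomial of degree $m$ that is bounded by one on half of the cube is bounded by $C^m$ on the cube. It is then bounded by $A^m$ on the unit polydisc, for some $A=A(d)\ge1$. Take $K_0=2A$. The Taylor polynomial of $u$ of degree $m$ has error at most $K_0^{-m}$ on the unit polydisc. Hence $|u|\le A^m\delta+2^{1-m}$ there. Choose $m=\lfloor\ln(1/\delta)/\ln K_0\rfloor$. ∎

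By Theorem 1, $I(\epsilon)\le C\ln^q(1/\epsilon)$ for small $\epsilon$. Let $a>0$ be a small constant, and put
$$\lambda_j=2^j,\qquad\kappa=q+d/2,\qquad\tau_j=a\lambda_j^{-\kappa}.$$
Apply (7) with $r=\tau_j\sqrt{\lambda_j}$ and $\epsilon=e^{-\lambda_j}$. Outside a set $E_j\subset S$, we have $\beta(z,r)\le e^{-\lambda_j}$, and
$$\operatorname{area}(E_j)\le C\tau_j^d\lambda_j^{d/2+q}=Ca\,\tau_j^{d-1},\tag{13}$$
with $C$ independent of $a$.

Let $G_j$ now be the convolution of $h$ with $(\pi\tau_j^2)^{-d/2}\exp(-\|y\|^2/\tau_j^2)$, and let $\varphi_j$ be its zero graph. Split (8) at $t=r$. For $z\notin E_j$, both parts are at most $C\tau_j^{-d}e^{-\lambda_j}$. By (9), for large $j$,
$$|\varphi-\varphi_j|\le e^{-\lambda_j/2}\quad\text{outside the projection of }E_j.\tag{14}$$
In addition, $|\varphi-\varphi_j|\le C\tau_j$ everywhere.

The function $G_j$ is entire, and $\|\nabla G_j\|\le C$ on $\|\operatorname{Im}\zeta\|\le\tau_j$. Its second derivatives are thus at most $C/\tau_j$ on half of this strip, while $\partial_1G_j\ge c$ at the real points of the chart. By the holomorphic implicit function theorem, $\varphi_j$ extends to the polydisc of radius $c\tau_j$ around each real point, and varies there by at most $C\tau_j$. These constants do not depend on $a$.

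Hence $u_j=\varphi_{j+1}-\varphi_j$ is holomorphic and bounded by one on polydiscs of radius $c\tau_{j+1}$. Choose $a$ so small that, by (13), the projections of $E_j$ and $E_{j+1}$ cover less than half of any cube of half-side $c\tau_{j+1}/K_0$. Then (14), Lemma 2 and Cauchy's estimates give, at every point of a slightly smaller chart,
$$|\partial^\alpha u_j|\le C^{|\alpha|+1}\,\alpha!\;\lambda_j^{\kappa|\alpha|}e^{-\gamma\lambda_j/2}.$$
Finally, $\sum_j\lambda_j^{\kappa n}e^{-\gamma\lambda_j/2}\le C^{n+1}(n!)^\kappa$. Therefore $\varphi=\varphi_J+\sum_{j\ge J}u_j$ is Gevrey of order $1+\kappa$. ∎

## C Proofs of Theorem 3 and Theorem 4(2)

If $h$ is harmonic near $S$, then $\nu(z,r)=0$ for $z\in S$ and small $r$. This is possible only if $S$ is analytic. In general, we approximate $S$ by an analytic hypersurface at each scale and glue the corresponding harmonic functions.

**Lemma 3** *For each $\Lambda\ge1$ there are $b,b'\in(0,1)$ and $C$ with the following property. Let $\ell$ be a real linear function with $1/\Lambda\le\|\nabla\ell\|\le\Lambda$. Let $\Phi$ be holomorphic on the unit ball of $\mathbb C^d$ and real at real points, with $\sup|\Phi-\ell|\le b'$. Then there is a harmonic function $\mathcal H\Phi$ on $B(0,b)$ that has the same value and gradient as $\Phi$ on $\{\Phi=0\}$. For two such functions,*
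$$\sup_{B(0,b)}|\mathcal H\Phi-\mathcal H\Psi|\le C\sup|\Phi-\Psi|.$$

*Proof.* Rotate so that $\ell$ is a multiple of $x_1$. Consider any holomorphic $\Phi$, not necessarily real, within $5b'$ of $\ell$. For small $b'$, $y=(\Phi(x),x')$ is a holomorphic coordinate system on the ball of radius $1/2$. In these coordinates, Laplace's equation has uniformly bounded holomorphic coefficients, and the coefficient of $\partial_{y_1}^2$ is bounded away from zero.

Prescribe $H=0$ and $\partial_{y_1}H=1$ on $y_1=0$. The majorant proof of the Cauchy–Kovalevskaya theorem (John 1982, Chapter 3) gives a solution whose radius of convergence and bound depend only on these coefficient bounds. This defines $\mathcal H\Phi$ on $B(0,b)$ if $b$ and $b'$ are small.

Apply this to $\Phi+t(\Psi-\Phi)$ for complex $|t|<4b'/\sup|\Phi-\Psi|$. This disc has radius at least two. The solution is uniformly bounded, and it is holomorphic in $t$ because its Taylor coefficients are. Schwarz's lemma gives the estimate. ∎

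### The construction

Let $r_j=2^{-j}$. Let $F$ be $C^1$ near $S$ and zero on $S$, with a nonzero gradient that points into $\Omega$. Suppose that, for large $j$, the function $F_j$ is holomorphic within complex distance $2r_j$ of $S$, is real at real points, and satisfies
$$\sup_{z\in S}\ \sup_{\zeta\in\mathbb C^d,\ \|\zeta\|<2r_j}|F_j(z+\zeta)-\nabla F(z)\cdot\zeta|=o(r_j).\tag{15}$$
Define
$$\delta_j(z)=\sup_{\zeta\in\mathbb C^d,\ \|\zeta\|<r_j}|F_{j+1}(z+\zeta)-F_j(z+\zeta)|,$$
and let $\mathcal Z_j$ be a maximal $(br_j/8)$-separated subset of $S$.

For large $j$, apply Lemma 3 at scale $r_j$ around each $z\in S$, to both $F_j$ and $F_{j+1}$. If two of the balls $B(z,br_j/4)$ meet, then the intersection of the balls of radius $br_j$ contains a piece of each zero set. The solutions then agree, by uniqueness in the Cauchy problem. The same argument shows consistency between consecutive scales.

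We obtain harmonic functions $H_j$ and $H_{j+1}$ on the tube $U_j=\{\operatorname{dist}(x,S)<br_j/8\}$. For each $x\in U_j$, there is a $w\in\mathcal Z_j$ with
$$\|x-w\|<br_j/4,\qquad|H_{j+1}(x)-H_j(x)|\le C\delta_j(w).\tag{16}$$
Since $\mathcal H\ell=\ell$, Lemma 3, (15) and the gradient estimate for harmonic functions also give
$$H_i-F=o(r_j),\qquad\nabla H_i-\nabla F=o(1)\qquad\text{on }U_j,\quad i=j,j+1.\tag{17}$$

Let $\vartheta$ be a smooth cutoff that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\vartheta_j=\vartheta(F/(a_1r_j))$, with $a_1$ so small that $\vartheta_j$ is supported in $U_j$. For a large $J$, define near $S$
$$h=H_J+\sum_{j\ge J}\vartheta_j\,(H_{j+1}-H_j).\tag{18}$$
On $S$, the sum telescopes to $h=0$. Where $a_1r_j<|F|\le2a_1r_j$, we have $h=H_j+\vartheta_j(H_{j+1}-H_j)$. Thus (17) shows that $h$ is $C^1$, with $\nabla h=\nabla F$ on $S$.

Given a regular distribution, replace $\eta$ by $h/f$ very near $S$, and interpolate with the old $\eta$ by a cutoff. The new distribution is regular with boundary $S$.

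Let $a_2$ be small, and take $z\in S$ and $a_2r_j/2<r\le a_2r_j$ with $j\ge J$. On $B(z,r)$, formula (18) holds with $j$ in place of $J$. By the mean value property, the average of $H_j$ over this ball is
$$H_j(z)=-\sum_{i\ge j}(H_{i+1}-H_i)(z).$$
We bound this sum, and the integrals of the other terms of (18), by (16). The result is $|\nu(z,r)|\le Cr^db_j(z)$, in which
$$b_j(z)=\sum_{i\ge j}\Bigg[\sum_{\substack{w\in\mathcal Z_i\\\|w-z\|\le r_i}}\delta_i(w)+2^{-(i-j)d}\sum_{\substack{w\in\mathcal Z_i\\\|w-z\|\le2r_j}}\delta_i(w)\Bigg].\tag{19}$$
The two inner sums have at most $C$ and $C2^{(i-j)(d-1)}$ terms, respectively.

### Proof of Theorem 3

Choose finitely many charts with first coordinate vectors $e_k$, projections $\pi_k$ onto the other coordinates, and compactly supported functions $\varphi_k\in C^1\cap B^s_{p,p}$. Let $\chi_k$ be a subordinate smooth partition of unity near $S$. Define
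$$F=\sum_k\chi_k\,\big(e_k\cdot x-\varphi_k(\pi_kx)\big),\qquad F_j=\sum_k(\Pi_j\chi_k)\,\big(e_k\cdot x-(\Pi_j\varphi_k)(\pi_kx)\big).$$
Here $\Pi_j\chi_k$ uses the analogous multiplier on $\mathbb R^d$.

The functions $F_j$ are entire. The kernel of $\Pi_j$ reproduces polynomials, and it decays rapidly at scale $r_j$, uniformly under complex shifts of size $2r_j$. Hence $\Pi_ju(z+\zeta)$ equals the first order Taylor polynomial of $u$ at $z$ up to $o(r_j)$ if $u\in C^1_c$. If $u\in C_c^\infty$, it equals the Taylor polynomial of any order $M$ up to $\mathcal O(r_j^M)$. This gives (15), and also
$$\delta_j(z)\le C_Mr_j^M+C\sum_{k:\,z\in\operatorname{supp}\chi_k}\ \sup_{\|\zeta\|\le r_j}|\psi_{k,j}(\pi_kz+\zeta)|,\qquad\psi_{k,j}=(\Pi_{j+1}-\Pi_j)\varphi_k .$$

If the Fourier transform of $\psi\in L^p$ is supported in the ball of radius $A$, then $\|\psi(\cdot+iy)\|_p\le e^{A\|y\|}\|\psi\|_p$ for every $p>0$ (Plancherel and Pólya 1937). Moreover, $|\psi|^p$ is subharmonic, so its supremum on a complex ball is at most $C$ times its average on the doubled ball. The doubled balls around the points $\pi_kw$ have bounded overlap. Therefore
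$$D_j^p:=r_j^{d-1}\sum_{w\in\mathcal Z_j}\delta_j(w)^p\le Cr_j^{Mp}+C\sum_k\|\psi_{k,j}\|_p^p .$$
Taking $M>s$ yields $\sum_j2^{jsp}D_j^p<\infty$.

We now estimate the $i$-th bracket of (19) in $L^p(S)$. Its first term is at most $CD_i$. If $p\ge1$, its second term is at most $C2^{-(i-j)}D_i$, by Hölder's inequality. If $p<1$, the second term is at most $C2^{(i-j)((d-1)/p-d)}D_i$, by the subadditivity of $t^p$. In all cases the bracket is at most $C2^{(i-j)s_0}D_i$, with
$$s_0=\max\{0,(d-1)/p-d\}<s.$$
Summing the geometric factors gives $\sum_j2^{jsp}\|b_j\|_p^p<\infty$. In particular, $V=1+\sup_j2^{js}b_j$ belongs to $L^p(S)$.

Since $|\nu(z,r)|\le CV(z)r^{d+s}$, (2) gives $\rho(z,\epsilon)^{-d}\le C(V(z)/\epsilon)^p$ for $\epsilon\le1$. Thus $I(\epsilon)\le C\epsilon^{-p}$. Theorem 1 yields $R-R^*\le C\epsilon_N^{2-p}$, which is (3). ∎

### Proof of Theorem 4(2)

If $\sigma=1$, let $F$ be the signed distance to $S$, which is analytic near $S$, and let $F_j=F$. Then $\delta_j=0$, so $I$ is bounded, and Theorem 1 gives (5).

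If $\sigma>1$, define $F$ as above, using Gevrey cutoffs. It is a compactly supported Gevrey function of order $\sigma$, so $|\hat F(\xi)|\le C\exp(-2c_0\|\xi\|^{1/\sigma})$ for some $c_0>0$ (Rodino 1993, Chapter 1). Let $F_j$ be its Fourier truncation to $\|\xi\|\le n_j$, in which $2r_jn_j=c_0n_j^{1/\sigma}$.

For $\|\operatorname{Im}\zeta\|\le2r_j$ and $\|\xi\|\le n_j$, we have $|e^{i\zeta\cdot\xi}|\le\exp(c_0\|\xi\|^{1/\sigma})$. Hence the second derivatives of $F_j$ are uniformly bounded on this strip, and
$$\|F-F_j\|_{C^1(\mathbb R^d)}+\sup_z\delta_j(z)\le Ce^{-cn_j^{1/\sigma}}\le C\exp\big(-cr_j^{-1/(\sigma-1)}\big).$$
Thus (15) holds, and (19) gives $|\nu(z,r)|\le Cr^d\exp(-cr^{-1/(\sigma-1)})$. It follows that $\rho(z,\epsilon)\ge c(\ln(1/\epsilon))^{-(\sigma-1)}$ for small $\epsilon$. Theorem 1 now gives (5). ∎

## D Proof of Proposition 1

Let $f$ be uniform on $[-100,100]^d$. Let $v$ be the volume of $B(0,5)$, and let $\mu_0=v/200^d$. For a small $\delta\in(0,1/2)$, define
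$$h_0(y)=-\|y\|^2+\delta(y_2-5)_+^2,\qquad A(t)=\frac1v\int_{B(0,5)}(t+y_2-5)_+^2\,dy,$$
$$F(x)=1-\|x\|^2+\delta A(x_2).$$
Then $0\le A(t)\le t_+^2$, and
$$\int_{B(x,5)}h_0=vF(x)-m_0,\qquad m_0=v+\int_{B(0,5)}\|y\|^2dy.$$

For small $\delta$, $S=\{F=0\}$ is a $C^1$ hypersurface in $1\le\|x\|\le\sqrt2$, and $\nabla F\ne0$ on $S$. It is not $C^\infty$ at $(1,0,\dots,0)$, because $A(t)=0$ for $t\le0$, while $A(t)\asymp t^{(d+5)/2}$ for small $t>0$.

Let $\chi$ be a cutoff that equals one on $B(0,3/2)$ and is supported in $B(0,2)$. The function $\chi(F-h_0)=\chi(1+\delta A)$ is nonnegative, and its integral is at most $3(2/5)^dv<m_0$. Add to it a smooth nonnegative bump in $B(0,1/2)$, so that the sum $u$ has integral $m_0$. Let $\eta$ be a small positive multiple of $h_0+u$. It has the sign of $F$ and is proportional to $F$ near $S$, so the distribution is regular with boundary $S$.

For $x$ in the cube, let $r(x)$ be the radius with $\mu(x,r(x))=\mu_0$, and put $\bar\nu(x)=\nu(x,r(x))$. There are three cases.

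- If $\|x\|\le3$, then $r(x)=5$ and the ball contains the support of $u$. Hence $\bar\nu(x)=c_1F(x)$ for a constant $c_1>0$.
- If $\|x\|>3$ and $B(x,5)$ lies in the cube, then $\bar\nu(x)\le c_1F(x)\le-c$, since $u\ge0$.
- Otherwise $r(x)\le10$, and the ball lies in a region where $\eta\le-c$. Again $\bar\nu(x)\le-c$.

For $k=\lceil\mu_0N\rceil$, we have $|T_k-T(r(x))|\le|k-n(r(x))|$. Apply Hoeffding's inequality to $T(r(x))$ and $n(r(x))$. The standard kNN classifier errs at $x$ with probability at most $C\exp(-cN\bar\nu(x)^2)$. Near $S$, both $|\eta|$ and $|\bar\nu|$ are comparable to the distance from $S$. The excess risk is therefore at most
$$C\int_0^\infty te^{-cNt^2}dt+Ce^{-cN}=\mathcal O(N^{-1}).\qquad∎$$
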